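\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1.1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm,booktabs,enumitem}
\usepackage{algorithm,algpseudocode}
\usepackage[round]{natbib}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}

\newcommand{\E}{\mathbb E}
\newcommand{\nf}[1]{\lVert #1\rVert}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\diag}{diag}

\title{Convergence of Practical Muon from a Single Potential}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Wang, Wu, Liwang, Yi and Hong proved a dimension-free $\mathcal O(T^{-1/4})$ rate on stochastic nonconvex problems for Muon with five Newton--Schulz steps, Nesterov-style momentum and decoupled weight decay.
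We give a shorter, self-contained proof, with the same assumptions and parameters.
Their analysis of the momentum history is replaced by a one-step inequality for a single potential, in which the momentum error cancels and never has to be estimated.
The resulting bound is exactly their leading term, constant included, without their two remainder terms.
\end{abstract}

\section{Introduction}

Muon \citep{jordan2024} moves a weight matrix along an approximately orthogonalized momentum.
Implementations compute this direction by five Newton--Schulz (NS) steps with tuned coefficients, and add decoupled weight decay (WD).
For this algorithm, \citet[Theorem~1]{wang2026} showed that the expected gradient norm, averaged over $T$ iterations, is $\mathcal O((L\Delta\nu^2/T)^{1/4})$.
Here $L$ is the smoothness constant, $\Delta$ the initial objective gap and $\nu^2$ the variance bound for a mini-batch gradient.

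Their proof has two parts.
First, the update is shown to be bounded and aligned with the momentum, which takes a few lines.
Second, the momentum is shown to track the gradient, in the manner of \citet{cutkosky2020}.
This is the longer part.
Both momentum recursions are unrolled, and a summation by parts splits the error into initialization, drift and noise.
Each piece is then summed and bounded separately, and the final estimate contains three powers of $T$.
\citet{peng2026} use the same decomposition, and the stochastic results of \citet{litan2026} also rest on a separate tracking estimate (Table~\ref{tab:proofs}).

\begin{table}[t]
\centering
\caption{Treatment of the momentum error in nonconvex analyses of Muon with practical NS.
Only the first and last rows prove the theorem considered here.}
\label{tab:proofs}
\smallskip
\begin{tabular}{lccl}
\toprule
Reference & WD & Noise & Momentum error\\
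\midrule
\citet{wang2026} & $\checkmark$ & $\checkmark$ & unrolled and split into three parts\\
\citet{peng2026} & $\times$ & $\checkmark$ & unrolled and split into three parts\\
\citet[Section~5]{litan2026} & $\times$ & $\checkmark$ & separate tracking estimate\\
\citet[Section~4]{litan2026} & $\times$ & $\times$ & potential, for stepsizes $\mathcal O(\varepsilon)$\\
\midrule
\textbf{This paper} & $\checkmark$ & $\checkmark$ & cancels in one potential\\
\bottomrule
\end{tabular}
\end{table}

This leaves two questions.

\smallskip
\noindent\emph{Q1) Can the theorem be proved from a single iteration, with no bound on the tracking error?\\
Q2) Does anything have to be given up in doing so?}

\paragraph{Contributions.}
\begin{itemize}[leftmargin=*]
\item For Q1, we add to the objective the squared conditional bias of the next momentum buffer, divided by $4L$.
Young's inequality, convexity of $\nf{\cdot}^2$ and one orthogonality relation control the change of this potential over one iteration.
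The momentum analysis contains no sum over time other than the final telescoping.
\item For Q2, nothing is given up. We obtain the leading term of \citet{wang2026} with no remainder, at every horizon their theorem allows.
\end{itemize}
The tools are classical, and Appendix~\ref{app:related} credits earlier potentials of this kind.
The alignment and WD estimates are those of \citet{wang2026}, and we reprove them in full.
Our contribution is the short route from these estimates to the theorem.

\paragraph{Outline.}
Section~\ref{sec:pre} fixes the setting, Section~\ref{sec:main} states the results, Section~\ref{sec:proof} proves them, and Section~\ref{sec:con} concludes.

\section{Preliminaries}\label{sec:pre}

The task is to minimize $f(W)=\E_{\xi\sim\mathcal D}[F(W,\xi)]$ over $W\in\mathbb R^{m\times n}$.
All norms and inner products are Frobenius, and $r=\min\{m,n\}$.

\subsection{Practical Muon algorithm}

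Algorithm~\ref{alg:muon} is the method analyzed by \citet{wang2026}.

\begin{algorithm}[ht]
\caption{Muon with NS and WD}\label{alg:muon}
\begin{algorithmic}[1]
\State \textbf{Input:} $W_0$, integers $T,b_{\mathrm{mb}}\ge1$, $\beta\in[0,1)$, $\eta,\varepsilon>0$, $\lambda\ge0$, polynomial $p$
\State $B_{-1}\gets0$, \quad $\alpha\gets1-\beta$
\For{$t=0,\dots,T-1$}
\State $G_t\gets$ average of $\nabla_WF(W_t,\xi)$ over $b_{\mathrm{mb}}$ fresh independent samples $\xi\sim\mathcal D$
\State $B_t\gets\beta B_{t-1}+\alpha G_t$, \quad $M_t\gets\beta B_t+\alpha G_t$
\State $\tau_t\gets\max\{\nf{M_t},\varepsilon\}$, \quad $X_{t,0}\gets M_t/\tau_t$
\State $X_{t,j+1}\gets p(X_{t,j}X_{t,j}^\top)X_{t,j}$ for $j=0,\dots,4$, \quad $D_t\gets X_{t,5}$
\State $H_t\gets D_t+\lambda W_t$, \quad $W_{t+1}\gets W_t-\eta H_t$
\EndFor
\end{algorithmic}
\end{algorithm}

\begin{definition}[NS polynomials and their constants]\label{def:ns}
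Practical NS and standard NS of degree $k$ use, respectively,
\[
p(x)=3.4445-4.7750x+2.0315x^2
\qquad\text{and}\qquad
p(x)=\sum_{\ell=0}^k\binom{2\ell}{\ell}\frac{(1-x)^\ell}{4^\ell}.
\]
In either case, let $q_j$ be the $j$-fold iterate of $q(s)=sp(s^2)$, and put $\chi_5(s)=\prod_{j=0}^4p(q_j(s)^2)$, so that $q_5(s)=s\chi_5(s)$. Set
\begin{gather*}
C_1=\max_{[0,1]}\chi_5,\qquad C_2=\min_{[0,1]}\chi_5,\qquad
q_{\max}=\max_{[0,1]}q_5,\qquad C_3=\min\{C_1,q_{\max}\sqrt r\},\\
K=C_2/2+C_3,\qquad A=C_2+C_3.
\end{gather*}
\end{definition}

The constants $C_1$ and $C_2$ depend only on $p$. Their numerical values are not needed.

\subsection{Assumptions}

\begin{assumption}[Lower boundedness]\label{ass:lower}
$f_{\inf}=\inf_Wf(W)$ is finite.
\end{assumption}

\begin{assumption}[Smoothness]\label{ass:smooth}
$\nabla f$ is $L$-Lipschitz, with $L>0$.
\end{assumption}

\begin{assumption}[Stochastic gradient oracle]\label{ass:noise}
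At every $W$, the sample gradient $\nabla_WF(W,\xi)$ has mean $\nabla f(W)$, and $\E\nf{\nabla_WF(W,\xi)-\nabla f(W)}^2\le\sigma^2$.
\end{assumption}

Write $g_t=\nabla f(W_t)$, $\Delta=f(W_0)-f_{\inf}$ and $\nu^2=\sigma^2/b_{\mathrm{mb}}$.
Given the samples drawn before iteration $t$, the noise $\zeta_t=G_t-g_t$ has mean zero and second moment at most $\nu^2$.
Smoothness gives the usual inequality
\begin{equation}\label{eq:smooth}
f(Y)\le f(X)+\ip{\nabla f(X)}{Y-X}+\tfrac L2\nf{Y-X}^2 .
\end{equation}
Taking $X=W_0$ and $Y=W_0-g_0/L$ shows that $\nf{g_0}^2\le2L\Delta$.

\section{Main results}\label{sec:main}

Part (ii) below, with $\lambda=\lambda_\star$, is Theorem~1 of \citet{wang2026} with an explicit constant.

\begin{theorem}[NS with WD]\label{thm:main}
Let Assumptions~\ref{ass:lower}--\ref{ass:noise} hold, and run Algorithm~\ref{alg:muon} with practical or standard NS and
\[
0\le\lambda\le\lambda_\star=\frac{C_2}{2(\nf{W_0}+C_3\eta T)}.
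\]
\textbf{(i) Arbitrary parameters.} For all $T$, $\eta$, $\beta$ and $\varepsilon$,
\begin{equation}\label{eq:general}
\frac1T\sum_{t=0}^{T-1}\E\nf{\nabla f(W_t)}
\le\frac1{C_2}\left[\frac{3\Delta}{\eta T}+(2A^2+K^2)\frac{L\eta}{\alpha}+\frac{\alpha^2\nu^2}{L\eta}\right]+\frac\varepsilon2 .
\end{equation}
\textbf{(ii) Tuned parameters.} For $\Delta,\nu>0$, put
\begin{equation}\label{eq:constants}
c_1=\Big(\frac{2\Delta^3}{A^3KL\nu^2}\Big)^{1/4},\qquad
c_2=\Big(\frac{2KL\Delta}{A\nu^2}\Big)^{1/2},\qquad
c_3=(L\Delta\nu^2)^{1/4}.
\end{equation}
If $\eta=c_1T^{-3/4}$, $1-\beta=c_2T^{-1/2}$, $0<\varepsilon\le c_3T^{-1/4}$ and $T\ge\max\{1,c_2^2\}$, then
\begin{equation}\label{eq:rate}
\frac1T\sum_{t=0}^{T-1}\E\nf{\nabla f(W_t)}
\le\Big(\frac{2^{11/4}A^{3/4}K^{1/4}}{C_2}+\frac12\Big)\Big(\frac{L\Delta\nu^2}{T}\Big)^{1/4}.
\end{equation}
The prefactor is at most $14C_1/C_2$, whatever the dimensions.
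\end{theorem}

\paragraph{Discussion: practical and standard NS with WD.}
\begin{itemize}[leftmargin=*]
\item \textbf{\textit{Parameter choices.}}
The constants \eqref{eq:constants} are those of \citet{wang2026}, whose formulas likewise presuppose $\Delta,\nu>0$.
Since $\eta T=c_1T^{1/4}$, their WD coefficient is $\lambda_\star$.
By \eqref{eq:general}, any other fixed positive $c_1,c_2,c_3$ also give the order $T^{-1/4}$.
\item \textbf{\textit{Convergence rate.}}
The estimate reached in their proof is the right side of \eqref{eq:rate} plus
\[
\frac{2A\nf{g_0}}{C_2c_2}\,T^{-1/2}+\frac{Lc_1K^2}{C_2}\,T^{-3/4}.
\]
The first remainder grows like $\nu$ and the leading term only like $\sqrt\nu$, so the condition $T\ge\max\{1,c_2^2\}$ does not make it negligible.
Bound \eqref{eq:rate} holds with one constant over that whole range.
\end{itemize}

Their Corollary~1 follows as well.

\begin{corollary}[NS without WD]\label{cor:nowd}
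In Theorem~\ref{thm:main}(ii), take $\lambda=0$ and replace $K$ by $C_3$ in \eqref{eq:constants}.
Then \eqref{eq:rate} holds with the prefactor $11A/C_2+1/2$.
\end{corollary}

\section{Convergence analysis}\label{sec:proof}

\subsection{Key insight}

We use the potential
\begin{equation}\label{eq:potential}
\Psi_t=f(W_t)-f_{\inf}+\frac1{4L}\nf{\beta(B_{t-1}-g_t)}^2 .
\end{equation}
The matrix inside the norm is the conditional mean, given the past, of the buffer error $e_t=B_t-g_t$.
In the bound for $\Psi_{t+1}$, the quantity $\nf{e_t}^2/(4L)$ will occur twice: with weight $\alpha$ from the objective, and with weight $\beta$ from the quadratic term.
These weights add up to one.
After averaging over the fresh noise, the two occurrences therefore reproduce the quadratic term of $\Psi_t$, up to a variance term, however large $e_t$ is.

NS and WD enter only through the next lemma, which gathers the deterministic estimates of \citet{wang2026}.

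\begin{lemma}[Alignment of the full update]\label{lem:align}
We have $0<C_2\le C_3\le C_1$. If $0\le\lambda\le\lambda_\star$, then for $0\le t<T$,
\[
\nf{H_t}\le K,\qquad
\ip{g_t}{H_t}\ge\frac{C_2}2\Big(\nf{g_t}-\frac\varepsilon2\Big)-A\nf{M_t-g_t}.
\]
\end{lemma}

\begin{proof}
\emph{Constants.}
The practical polynomial is positive on $\mathbb R$, because $4.775^2<25<4\cdot3.4445\cdot2.0315$.
The standard one is a partial sum of the binomial series for $x^{-1/2}$, whose terms are nonnegative on $(0,1]$.
So $1\le p(x)\le x^{-1/2}$ there, and $q$ maps $[0,1]$ into itself.
In both cases the polynomial $\chi_5$ is positive on $[0,1]$, and hence $0<C_2\le q_5(1)\le C_3\le C_1$.

\emph{NS.}
Take a thin SVD $X_{t,0}=U\diag(s_1,\dots,s_r)V^\top$, and let $\rho=\nf{M_t}/\tau_t$, so that $\sum_is_i^2=\rho^2\le1$.
Each NS step applies $q$ to the diagonal entries, so $D_t=U\diag(q_5(s_i))V^\top$.
From $C_2s_i\le q_5(s_i)\le\min\{C_1s_i,q_{\max}\}$ we get $\nf{D_t}\le C_3$ and
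\[
\ip{M_t}{D_t}\ge C_2\tau_t\rho^2
=C_2\big(\nf{M_t}-\tau_t\rho(1-\rho)\big)
\ge C_2\big(\nf{M_t}-\varepsilon/4\big),
\]
where the last step holds because $\tau_t=\varepsilon$ unless $\rho=1$.

\emph{WD.}
Since $\eta\lambda\le C_2/(2C_3T)<1$, each iteration increases $\nf{W_t}$ by at most $\eta C_3$.
Thus $\nf{\lambda W_t}\le C_2/2$, which gives $\nf{H_t}\le K$ and $\ip{M_t}{H_t}\ge\frac{C_2}2(\nf{M_t}-\varepsilon/2)$.
Replacing $M_t$ by $g_t$ on both sides costs at most $(K+C_2/2)\nf{M_t-g_t}=A\nf{M_t-g_t}$.
\end{proof}

\subsection{Convergence proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
\textbf{Step 1. One iteration.}
By \eqref{eq:smooth} and Lemma~\ref{lem:align},
\begin{equation}\label{eq:descent}
f(W_{t+1})\le f(W_t)-\frac{C_2\eta}2\Big(\nf{g_t}-\frac\varepsilon2\Big)+\eta A\nf{M_t-g_t}+\frac{L\eta^2K^2}2 .
\end{equation}
The error in \eqref{eq:descent} and the error in $\Psi_{t+1}$ are both convex combinations involving $e_t$:
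\[
M_t-g_t=\beta e_t+\alpha\zeta_t,\qquad
\beta(B_t-g_{t+1})=\beta e_t+\alpha\cdot\tfrac\beta\alpha(g_t-g_{t+1}).
\]
Young's inequality, convexity of $\nf{\cdot}^2$ and $\nf{g_t-g_{t+1}}\le L\eta K$ therefore give
\begin{align*}
\eta A\nf{M_t-g_t}\le\frac{\alpha\nf{M_t-g_t}^2}{4L}+\frac{L\eta^2A^2}\alpha
&\le\frac{\alpha\nf{e_t}^2+\alpha^2\nf{\zeta_t}^2}{4L}+\frac{L\eta^2A^2}\alpha,\\
\frac{\nf{\beta(B_t-g_{t+1})}^2}{4L}
&\le\frac{\beta\nf{e_t}^2}{4L}+\frac{\beta^2L\eta^2K^2}{4\alpha}.
\end{align*}
Add these to \eqref{eq:descent}. Since $\alpha+\beta=1$ and $\alpha+\beta^2/2\le1$,
\begin{equation}\label{eq:onestep}
\Psi_{t+1}\le f(W_t)-f_{\inf}+\frac{\nf{e_t}^2+\alpha^2\nf{\zeta_t}^2}{4L}
-\frac{C_2\eta}2\Big(\nf{g_t}-\frac\varepsilon2\Big)+(2A^2+K^2)\frac{L\eta^2}{2\alpha}.
\end{equation}

\medskip\noindent
\textbf{Step 2. Expectation and telescoping.}
All expectations below are finite, as the iterates are bounded and the noise is square integrable.
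In $e_t=\beta(B_{t-1}-g_t)+\alpha\zeta_t$, the first summand is determined by the past and the second has conditional mean zero. Hence
\[
\E\nf{e_t}^2\le\E\nf{\beta(B_{t-1}-g_t)}^2+\alpha^2\nu^2,
\]
and \eqref{eq:onestep} yields
\[
\E\Psi_{t+1}\le\E\Psi_t-\frac{C_2\eta}2\Big(\E\nf{g_t}-\frac\varepsilon2\Big)
+(2A^2+K^2)\frac{L\eta^2}{2\alpha}+\frac{\alpha^2\nu^2}{2L}.
\]
Sum over $0\le t<T$, use $\Psi_T\ge0$ and $\Psi_0\le\Delta+\nf{g_0}^2/(4L)\le3\Delta/2$, and divide by $C_2\eta T/2$.
This proves (i).

\medskip\noindent
\textbf{Step 3. Substitution of the parameters.}
Let $\delta=\big(KL\Delta\nu^2/(2AT)\big)^{1/4}$. The choices in (ii) give
\begin{equation}\label{eq:balance}
\frac\Delta{\eta T}=A\delta,\qquad \frac{L\eta}\alpha=\frac\delta K,\qquad \alpha\nu^2=2\delta^2 .
\end{equation}
Since $K\le A\le3K/2$, the bracket in \eqref{eq:general} equals
\[
\Big(3A+\frac{2A^2+K^2}K+2K\Big)\delta
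=\Big(8A-\frac{(A-K)(3K-2A)}K\Big)\delta\le8A\delta .
\]
Together with $\varepsilon\le c_3T^{-1/4}$, this is \eqref{eq:rate}.
The bound on the prefactor follows from $K\le A\le2C_1$, $2^{15/4}<13.5$ and $C_2\le C_1$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:nowd}]
The identities \eqref{eq:balance} now hold with $C_3$ in place of $K$, also in the definition of $\delta$.
As $C_3\le K\le A\le2C_3$, the bracket in \eqref{eq:general} is
$\big(3A+(2A^2+K^2)/C_3+2C_3\big)\delta\le11A\delta$, and $\delta\le(L\Delta\nu^2/T)^{1/4}$.
\end{proof}

\section{Conclusion}\label{sec:con}

The convergence theorem for practical Muon follows from the alignment of its update and one inequality for the potential \eqref{eq:potential}.
The history of the momentum need not be examined.
The zero initialization of the buffer costs at most $\Delta/2$ in the initial potential, which is why it leaves no remainder term in the rate.

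\begin{thebibliography}{99}

\bibitem[Chang et~al.(2025)]{chang2025}
D.~Chang, Y.~Liu and G.~Yuan.
On the convergence of Muon and beyond.
arXiv:2509.15816, 2025.

\bibitem[Cutkosky and Mehta(2020)]{cutkosky2020}
A.~Cutkosky and H.~Mehta.
Momentum improves normalized SGD.
In \emph{ICML}, 2020. arXiv:2002.03305.

\bibitem[Cutkosky and Orabona(2019)]{cutkosky2019}
A.~Cutkosky and F.~Orabona.
Momentum-based variance reduction in non-convex SGD.
In \emph{NeurIPS}, 2019.

\bibitem[Demidovich et~al.(2026)]{demidovich2026}
Y.~Demidovich, A.~Chakraborty, G.~Malinovsky, A.~Nedi\'c and P.~Richt\'arik.
Distance-aware Muon: Adaptive step scaling for normalized optimization.
arXiv:2605.18999, 2026.

\bibitem[Fatkhullin et~al.(2023)]{fatkhullin2023}
I.~Fatkhullin, A.~Tyurin and P.~Richt\'arik.
Momentum provably improves error feedback!
arXiv:2305.15155, 2023.

\bibitem[Jiang and Zhang(2025)]{jiang2025}
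W.~Jiang and L.~Zhang.
Convergence analysis of the Lion optimizer in centralized and distributed settings.
arXiv:2508.12327, 2025.

\bibitem[Jordan et~al.(2024)]{jordan2024}
K.~Jordan et~al.
Muon: An optimizer for hidden layers in neural networks.
Blog post, 2024.

\bibitem[Kim and Oh(2026)]{kim2026}
G.~Y. Kim and M.~Oh.
Convergence of Muon with Newton--Schulz.
In \emph{ICLR}, 2026.

\bibitem[Li et~al.(2025)]{li2025}
H.~Li, Y.~Dong and Z.~Lin.
On the $O(\sqrt d/K^{1/4})$ convergence rate of AdamW measured by $\ell_1$ norm.
arXiv:2505.11840, 2025.

\bibitem[Li and Tan(2026)]{litan2026}
P.~Li and V.~Y.~F. Tan.
Last-iterate stationarity of Muon with finitely many Newton--Schulz iterations.
arXiv:2610.34158, 2026.

\bibitem[Peng et~al.(2026)]{peng2026}
H.~Peng, H.~Wang and Y.~Yu.
Convergence of practical Muon with finite Newton--Schulz iterations and Nesterov momentum.
arXiv:2609.39595, 2026.

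\bibitem[Wang et~al.(2026)]{wang2026}
H.~Wang, Y.~Wu, M.~Liwang, X.~Yi and Y.~Hong.
Convergence of practical Muon.
arXiv:2609.33152, 2026.

\end{thebibliography}

\appendix
\section{Additional related work}\label{app:related}

\paragraph{Potentials for momentum methods.}
Adding a squared gradient-estimation error to the objective is an established device for unnormalized methods \citep{cutkosky2019,fatkhullin2023}.
The convexity and orthogonality steps that we use also underlie the familiar mean-square recursion for moving averages, which \citet{li2025} apply to AdamW.
For Muon, the closest argument we know is in Section~4 of \citet{litan2026}.
It uses a potential of this type with practical NS, but assumes exact gradients, no WD, and a stepsize at most proportional to the normalization stabilizer $\varepsilon$.
\citet{demidovich2026} use a similar potential for a deterministic variant with adaptive steps under star-convexity.
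Our argument allows noise and WD, and imposes no relation between $\eta$ and $\varepsilon$.

\paragraph{Newton--Schulz iterations.}
The action of NS on singular values is standard; see \citet{kim2026}.
Bounding the ratio $q_5(s)/s$ rather than the orthogonalization error is the idea that makes the rate dimension-free.
It is due to \citet{wang2026} and also appears in \citet{peng2026}, who cover layer-wise updates and generalized smoothness without WD.

\paragraph{Weight decay.}
Keeping $\lambda W_t$ smaller than the alignment constant, as \citet{wang2026} do, was used earlier for Lion by \citet{jiang2025}.
\citet{chang2025} treat scheduled WD for Muon in a related way, with a dimension-dependent bound on the update.

\end{document}
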